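\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}

\title{Finite-Sum Optimization: A Short Proof of\\ Convergence to a Global Solution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nguyen, Tran and van Dijk proposed two algorithms for training a non-convex classifier under convex smooth losses. Under boundedness assumptions, they proved that both reach an $\varepsilon$-global solution in $\mathcal{O}(1/\varepsilon)$ outer iterations, and that the second needs $\tilde{\mathcal{O}}(1/\varepsilon^3)$ gradient computations. We give one short, self-contained proof for both algorithms. It compares each iterate with the exact gradient step in the space of outputs, so that the gradient and the approximation errors never have to be estimated against each other. The assumptions are unchanged, the constants are smaller, and larger learning rates are allowed.
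\end{abstract}

\section{Introduction}

The training loss of a neural network is rarely convex in the weights, but it is usually convex in the outputs of the network. \citet{NTD} turned this observation into a global convergence theorem. The purpose of this paper is to simplify its proof while keeping its full strength, including the explicit constants.

\textbf{Representation.} For each sample $i\in[n]=\{1,\dots,n\}$, let $h(\cdot;i):\R^d\to\R^c$ be the classifier and $\phi_i:\R^c\to\R$ the loss. The problem is
\begin{equation}\label{eq:problem}
\min_{w\in\R^d}\Big\{F(w)=\frac1n\sum_{i=1}^n\phi_i(h(w;i))\Big\},
\end{equation}
and we write $F_*=\inf F$.

\textbf{Algorithmic Framework.} The method of \citet{NTD} moves the weights so that the outputs imitate a gradient step on the losses. The search direction comes from a regularized least-squares problem. Their Algorithm~1 solves that problem exactly, and their Algorithm~2 solves it approximately by Gradient Descent (GD).

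\textbf{Convergence Analysis.} Their Theorems~1 and~2 bound the average of $F-F_*$ over $\mathcal{O}(1/\varepsilon)$ iterations by $\mathcal{O}(\varepsilon)$. The two proofs expand the squared norm of a sum of four and five vectors, respectively. Estimating the cross terms produces extra multiples of the squared gradient norm. These are then converted into function values and absorbed, which restricts the learning rate. Our proof needs neither the expansion nor the absorption. It adds one inequality for the exact gradient step to one inequality for the error, and the sum telescopes.

\textbf{Contributions and Outline.}
\begin{itemize}
\item We prove a single bound for both algorithms (Theorem~\ref{thm:main}) in three short steps. The only tools are the tangent inequality for convex functions, Taylor's theorem, and elementary norm inequalities.
\item We deduce Theorems~1 and~2 of \citet{NTD} with their exact constants, and the $\tilde{\mathcal{O}}(1/\varepsilon^3)$ complexity. In Theorem~\ref{thm:main}, their conditions $\alpha<1/3$ and $\alpha<1/4$ on the learning rate parameter become $\alpha\le1$.
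\end{itemize}
Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:background} fixes notation. Section~\ref{sec:framework} gives the idea of the proof and the assumptions, and Section~\ref{sec:results} states the results. Proofs are in the Appendix, with the entire proof of Theorem~\ref{thm:main} in Appendix~\ref{app:main}.

\section{Related Work}\label{sec:related}

\textbf{Optimization in the Output Space.} The algorithms, the assumptions and the learning rate schedule are due to \citet{NTD}. So are the view of the method as a noisy gradient step and the quantity that we telescope, namely squared distance divided by learning rate. We know of no other proof of their theorems. \citet{JZ} and \citet{Lavington} also construct training methods from steps in the output space. The latter treat their method as inexact projected stochastic gradient descent, and their global guarantees use strong convexity.

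\textbf{Gradient Methods with Errors.} Comparing a perturbed step with the exact one is standard in the study of quasi-Fej\'er sequences \citep{Combettes}. The closest general rate is Proposition~1 of \citet{SLB}. It is stated for a constant step size and the averaged iterate, and its proof uses a separate lemma on recursive inequalities to control the distance to a minimizer. The recent review by \citet{BCS} treats convex problems with gradient errors under a bounded level set assumption. Our argument needs no such preliminary control of distances, because the growth of the learning rate pays for each error as it occurs.

\textbf{Classical Inequalities.} Our estimate for the exact step is a case of a classical inequality for smooth convex functions \citep[Theorem~2.1.5]{Nesterov}, and we include its one-line derivation. Inequality~\eqref{eq:cs} below is Bergstr\"om's form of the Cauchy--Schwarz inequality, and is equivalent to Young's inequality. We claim no novelty for these tools. Our contribution is the shorter proof assembled from them.

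\section{Background}\label{sec:background}

\textbf{Output Space.} We treat all samples at once by giving $\mathcal{Z}=(\R^c)^n$ the inner product $\langle z,z'\rangle=\frac1n\sum_i z_i^{T}z'_i$ and the associated norm. The spaces $\R^c$ and $\R^d$ keep their Euclidean norms, and linear maps carry the operator norm. Put
\[
h(w)=(h(w;i))_{i\in[n]},\qquad \phi(z)=\frac1n\sum_{i=1}^n\phi_i(z_i),\qquad\text{so that}\quad F=\phi\circ h .
\]
For this inner product, $\nabla\phi(z)=(\nabla\phi_i(z_i))_{i\in[n]}$.

\textbf{Loss Functions.} A function is $L_\phi$-smooth if its gradient is $L_\phi$-Lipschitz. If every $\phi_i$ is convex and $L_\phi$-smooth, then so is $\phi$. The tangent inequality and Taylor's formula then give, for all $z,z'\in\mathcal{Z}$,
\begin{equation}\label{eq:sandwich}
0\le\phi(z')-\phi(z)-\langle\nabla\phi(z),z'-z\rangle\le\frac{L_\phi}{2}\|z'-z\|^2 .
\end{equation}

\textbf{A Norm Inequality.} For $x,y\in\mathcal{Z}$ and $a,b>0$,
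\begin{equation}\label{eq:cs}
\frac{\|x+y\|^2}{a+b}\le\frac{\|x\|^2}{a}+\frac{\|y\|^2}{b},
\end{equation}
because the right side exceeds the left by $\|bx-ay\|^2/(ab(a+b))$.

\section{Algorithm Framework}\label{sec:framework}

Fix a tolerance $\varepsilon>0$, a step size $\eta>0$, learning rates $\alpha_t>0$ and an initial point $w^{(0)}$. Let $H_i^{(t)}$ be the Jacobian of $h(\cdot;i)$ at $w^{(t)}$, and define
\[
z_t=h(w^{(t)}),\qquad g_t=\nabla\phi(z_t),\qquad A_tv=\big(\eta H_i^{(t)}v\big)_{i\in[n]} .
\]
Let $v_t^*$ be the unique minimizer over $\R^d$ of
\[
\Psi_t(v)=\frac12\|A_tv-\alpha_tg_t\|^2+\frac{\varepsilon^2}{2}\|v\|^2 .
\]
For $t=0,\dots,T-1$, both algorithms of \citet{NTD} perform the update
\begin{equation}\label{eq:update}
w^{(t+1)}=w^{(t)}-\eta v_t,\qquad\text{where}\quad\|v_t-v_t^*\|\le\theta\varepsilon .
\end{equation}
Algorithm~1 is the case $\theta=0$, and Algorithm~2 is the case $\theta=1$. Their notation has a learning rate for each sample, but their theorems set all of these equal.

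\subsection{Key Insight}

Let $h^*$ minimize $\phi$, and consider the ratio $\|z-h^*\|^2/a$ for an output $z$ and a learning rate $a$. We split one iteration into two moves through the exact gradient point $p_t=z_t-\alpha_tg_t$:
\[
(z_t,\alpha_t)\ \longrightarrow\ (p_t,\alpha_t)\ \longrightarrow\ (z_{t+1},\alpha_{t+1}).
\]
The point $p_t$ need not be an output of the network. The first move involves no error, and it lowers the ratio by at least twice the optimality gap. The second move involves no property of the loss. By~\eqref{eq:cs}, it raises the ratio by at most $\|z_{t+1}-p_t\|^2/(\alpha_{t+1}-\alpha_t)$. An error of order $\varepsilon$ therefore costs $\mathcal{O}(\varepsilon)$ when the learning rate grows by the factor $1+\varepsilon$.

\subsection{Technical Assumptions}

The following are Assumptions~1--4 of \citet{NTD} in our notation. We need the last two only for the given $\varepsilon$ and along the given run.

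\begin{assumption}\label{as:loss}
Each $\phi_i$ is convex, $L_\phi$-smooth and bounded below.
\end{assumption}

\begin{assumption}\label{as:hessian}
Each coordinate of each $h(\cdot;i)$ is of class $C^2$, with Hessian of norm at most $G$ everywhere.
\end{assumption}

\begin{assumption}\label{as:solve}
For each $0\le t<T$, some $\hat v_t\in\R^d$ satisfies $\|\hat v_t\|^2\le V$ and $\frac12\|A_t\hat v_t-\alpha_tg_t\|^2\le\varepsilon^2$.
\end{assumption}

\begin{assumption}[for Algorithm 2 only]\label{as:jacobian}
For all $i\in[n]$ and $0\le t<T$, we have $\|H_i^{(t)}\|\le H/\sqrt\varepsilon$.
\end{assumption}

\section{Convergence Results}\label{sec:results}

\subsection{One bound for both algorithms}

As in the original theorems, let $h_i^*$ be a minimizer of $\phi_i$. Write
\[
h^*=(h_i^*)_{i\in[n]},\qquad R^2=\|z_0-h^*\|^2=\frac1n\sum_{i=1}^n\|h(w^{(0)};i)-h_i^*\|^2,\qquad M=\sqrt{V+2}.
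\]

\begin{theorem}\label{thm:main}
Let $\varepsilon,\beta,D>0$, $\alpha\in(0,1]$ and $\theta\in\{0,1\}$. Run \eqref{eq:update} for $T=\beta/\varepsilon\in\mathbb{N}$ iterations with
\[
\eta=D\sqrt\varepsilon,\qquad\alpha_t=(1+\varepsilon)^t\frac{\alpha}{e^\beta L_\phi}.
\]
Let Assumptions~\ref{as:loss}--\ref{as:solve} hold, together with Assumption~\ref{as:jacobian} if $\theta=1$. Then
\begin{equation}\label{eq:main}
\frac1T\sum_{t=0}^{T-1}[F(w^{(t)})-F_*]\le\frac{e^\beta L_\phi}{2\alpha}\Big(\frac{R^2}{\beta}+C_\theta^2\Big)\varepsilon,
\end{equation}
where $C_\theta=M+\theta DH+\frac12\sqrt c\,GD^2(M+\theta\varepsilon)^2$, with the term $\theta DH$ absent if $\theta=0$.
\end{theorem}

\subsection{The original bounds and the total complexity}

Enlarging the constants in \eqref{eq:main} gives the original statements.

\begin{corollary}[Theorems 1 and 2 of \citealp{NTD}]\label{cor:original}
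In the setting of Theorem~\ref{thm:main}, for Algorithm~1 with $\alpha<1/3$, the left side of \eqref{eq:main} is at most
\begin{equation}\label{eq:old1}
\frac{e^\beta L_\phi}{2\alpha(1-3\alpha)}\Big(\frac{(1+\varepsilon)R^2}{\beta}+\frac{3\varepsilon+2}{4}\big[c(4+(V+2)GD^2)^2+8+4V\big]\Big)\varepsilon .
\end{equation}
For Algorithm~2 with $\alpha<1/4$, it is at most $N(\varepsilon)\,\varepsilon$, where
\begin{equation}\label{eq:old2}
N(\varepsilon)=\frac{e^\beta L_\phi}{2\alpha(1-4\alpha)}\Big(\frac{(1+\varepsilon)R^2}{\beta}+(4\varepsilon+3)\big[D^2H^2+c(2+(V+\varepsilon^2+2)GD^2)^2+2+V\big]\Big).
\end{equation}
\end{corollary}

Following \citet{NTD}, we count one gradient of $\Psi_t$ as $n$ component gradients.

\begin{corollary}[Corollary 2 of \citealp{NTD}]\label{cor:complexity}
In the setting of Theorem~\ref{thm:main}, consider Algorithm~2 with $\alpha<1/4$ and $\varepsilon=\hat\varepsilon/N$, where $N=N(1)$ and $0<\hat\varepsilon\le N$. Start each inner GD run at $0$, with step size $1/(D^2H^2+\varepsilon^2)$. Then the average, and hence the minimum, of $F(w^{(t)})-F_*$ over $0\le t<T$ is at most $\hat\varepsilon$. The number of component gradients needed is
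\[
\mathcal{O}\Big(n\frac{N^3\beta}{\hat\varepsilon^3}\Big(D^2H^2+\frac{\hat\varepsilon^2}{N^2}\Big)\log\frac{MN}{\hat\varepsilon}\Big).
\]
\end{corollary}

\begin{remark}
The original statement suppresses the constant $M$ in the logarithm. It also prints the lower-order term as $\hat\varepsilon^2/N$, whereas its proof, like ours, gives $\varepsilon^2=\hat\varepsilon^2/N^2$. Neither difference affects the order of the bound as $\hat\varepsilon\to0$.
\end{remark}

\section{Further Discussion and Conclusions}

The original proofs of the two theorems pass through ten lemmas (Lemmas~1--3 and 8--14 of \citealp{NTD}) and apply Young's inequality to fourteen cross terms. The proof here uses none of those lemmas and applies \eqref{eq:cs} once. Its first step makes the same two elementary estimates as their Lemmas~2 and~3. The saving comes afterwards, since no inner product between the gradient and an error is ever formed. Those products were the source of the factors $1-3\alpha$ and $1-4\alpha$. The accuracy of the inner solver enters only through the number $C_\theta$, so the second algorithm needs no separate analysis.

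The result remains conditional on Assumption~\ref{as:solve}, which is strong. It implies
\[
\alpha_0\|g_0\|\le D\sqrt{V\varepsilon}\,\max_i\|H_i^{(0)}\|+\sqrt2\,\varepsilon .
\]
Unless $w^{(0)}$ is already optimal, the network or its initialization must therefore change as $\varepsilon\to0$ with the other parameters fixed, as \citet{NTD} allow. Reading the bounds as rates in $\varepsilon$ requires $R$, $G$, $V$ and $H$ to stay bounded along such a family. We do not address which architectures have this property.

\appendix
\section*{\Large Appendix}

\section{Technical Proof for Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Fix $0\le t<T$ and let $p_t=z_t-\alpha_tg_t$. Since $(1+\varepsilon)^t\le e^{\varepsilon T}=e^\beta$, we have $\alpha_0\le\alpha_t\le1/L_\phi$.

\textbf{Step 1: the new output is close to $p_t$.} By the minimality of $v_t^*$ and Assumption~\ref{as:solve},
\[
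\|A_tv_t^*-\alpha_tg_t\|^2+\varepsilon^2\|v_t^*\|^2\le2\Psi_t(\hat v_t)\le M^2\varepsilon^2 .
\]
If $\theta=1$, Assumption~\ref{as:jacobian} gives $\|A_t\|\le DH$. So for either value of $\theta$, \eqref{eq:update} yields
\[
\|v_t\|\le M+\theta\varepsilon,\qquad\|A_tv_t-\alpha_tg_t\|\le(M+\theta DH)\varepsilon .
\]
By Taylor's theorem and Assumption~\ref{as:hessian}, each scalar coordinate of $z_{t+1}-z_t+A_tv_t$ has absolute value at most $\frac12G\eta^2\|v_t\|^2=\frac12GD^2\|v_t\|^2\varepsilon$. The norm of this vector in $\mathcal{Z}$ is at most $\sqrt c$ times that bound. Hence
\begin{equation}\label{eq:error}
\|z_{t+1}-p_t\|\le\|z_{t+1}-z_t+A_tv_t\|+\|A_tv_t-\alpha_tg_t\|\le C_\theta\varepsilon .
\end{equation}

\textbf{Step 2: the exact step.} Use \eqref{eq:sandwich} to bound $\phi(h^*+\alpha_tg_t)$ from below by expanding at $z_t$, and from above by expanding at $h^*$. Since $\nabla\phi(h^*)=0$ and $\alpha_tL_\phi\le1$,
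\begin{equation}\label{eq:twosides}
\phi(z_t)+\langle g_t,h^*-p_t\rangle\le\phi(h^*+\alpha_tg_t)\le\phi(h^*)+\frac{\alpha_t}{2}\|g_t\|^2 .
\end{equation}
As $z_t=p_t+\alpha_tg_t$, this rearranges to
\begin{equation}\label{eq:exact}
2[\phi(z_t)-\phi(h^*)]\le2\langle g_t,p_t-h^*\rangle+\alpha_t\|g_t\|^2=\frac{\|z_t-h^*\|^2}{\alpha_t}-\frac{\|p_t-h^*\|^2}{\alpha_t}.
\end{equation}

\textbf{Step 3: the error.} Since $\alpha_{t+1}=\alpha_t+\varepsilon\alpha_t$, inequalities \eqref{eq:cs} and \eqref{eq:error} give
\begin{equation}\label{eq:perturb}
\frac{\|z_{t+1}-h^*\|^2}{\alpha_{t+1}}\le\frac{\|p_t-h^*\|^2}{\alpha_t}+\frac{\|z_{t+1}-p_t\|^2}{\varepsilon\alpha_t}\le\frac{\|p_t-h^*\|^2}{\alpha_t}+\frac{C_\theta^2\varepsilon}{\alpha_0}.
\end{equation}
Add \eqref{eq:exact} and \eqref{eq:perturb}. The terms containing $p_t$ cancel, and the sum over $t$ telescopes to
\[
2\sum_{t=0}^{T-1}[\phi(z_t)-\phi(h^*)]\le\frac{R^2+TC_\theta^2\varepsilon}{\alpha_0}.
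\]
Finally, $\phi(z_t)=F(w^{(t)})$ and $\phi(h^*)\le F_*$. Dividing by $2T=2\beta/\varepsilon$ proves \eqref{eq:main}.
\end{proof}

\section{Proofs of Corollaries~\ref{cor:original} and~\ref{cor:complexity}}

\subsection*{Proof of Corollary~\ref{cor:original}}
\begin{proof}
We have $\frac12(M+\varepsilon)^2\le V+2+\varepsilon^2$. The square of a sum of $k$ numbers is at most $k$ times the sum of their squares, so
\begin{equation}\label{eq:constants}
\begin{aligned}
C_0^2\le(C_0+2\sqrt c)^2&\le\tfrac12\big[c(4+(V+2)GD^2)^2+8+4V\big],\\
C_1^2\le(C_1+2\sqrt c)^2&\le3\big[D^2H^2+c(2+(V+\varepsilon^2+2)GD^2)^2+2+V\big].
\end{aligned}
\end{equation}
Here the multiples of $\sqrt c$ are grouped into one term, and $k=2$ and $k=3$, respectively. Substituting into \eqref{eq:main} gives bounds that are term by term no larger than \eqref{eq:old1} and $N(\varepsilon)\,\varepsilon$.
\end{proof}

\subsection*{Proof of Corollary~\ref{cor:complexity}}
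\begin{proof}
The function \eqref{eq:old2} is increasing and $\varepsilon\le1$, so the average gap is at most $N(1)\,\varepsilon=\hat\varepsilon$.

Let $\Lambda=D^2H^2+\varepsilon^2$. The Hessian of the quadratic $\Psi_t$ has its spectrum in $[\varepsilon^2,\Lambda]$. Each GD step therefore multiplies the distance to $v_t^*$ by at most $1-\varepsilon^2/\Lambda$. By Step~1 above, the initial distance is $\|v_t^*\|\le M$. Thus $K=\lceil(\Lambda/\varepsilon^2)\log(M/\varepsilon)\rceil$ steps ensure $\|v_t-v_t^*\|\le\varepsilon$. The total cost is $nTK$, and substituting $T=\beta/\varepsilon$ and $\varepsilon=\hat\varepsilon/N$ gives the claim.
\end{proof}

\section{Additional Discussion}

The two variants below are not needed for the preceding results.

\subsection{About Assumption~\ref{as:hessian}}

The appendix of \citet{NTD} also allows a non-smooth classifier $h$ whose coordinates are uniformly within $\varepsilon$ of those of a map satisfying Assumption~\ref{as:hessian}. The matrices $H_i^{(t)}$ are then the Jacobians of the smooth map. In Step~1, the bound on each coordinate grows by $2\varepsilon$, so Theorem~\ref{thm:main} holds with $C_\theta+2\sqrt c$ in place of $C_\theta$. By \eqref{eq:constants}, both corollaries hold unchanged.

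\subsection{About the minimizers $h_i^*$}

The original theorems, like Theorem~\ref{thm:main}, refer to minimizers $h_i^*$. The softmax cross-entropy loss has none. It can be covered by comparing with a finite reference point, as \citet{JT} do for logistic regression.

Let $\alpha\le1/2$, so that $\alpha_tL_\phi\le1/2$, and let $u\in\mathcal{Z}$ be arbitrary. By \eqref{eq:sandwich} and $\langle\nabla\phi(u),g_t\rangle\le\|\nabla\phi(u)\|^2+\frac14\|g_t\|^2$,
\[
\phi(u+\alpha_tg_t)\le B+\frac{\alpha_t}{2}\|g_t\|^2,\qquad\text{where}\quad B=\phi(u)+\frac{\|\nabla\phi(u)\|^2}{2L_\phi}.
\]
Use this as the upper bound in \eqref{eq:twosides}. Steps~2 and~3, with $u$ in place of $h^*$ and $B$ in place of $\phi(h^*)$, give
\[
\frac1T\sum_{t=0}^{T-1}F(w^{(t)})\le B+\frac{e^\beta L_\phi}{2\alpha}\Big(\frac{\|z_0-u\|^2}{\beta}+C_\theta^2\Big)\varepsilon .
\]

Now consider cross-entropy with one-hot labels $y^{(i)}$, and let $\varepsilon\le1$. The Hessian of $\phi_i$ is $\operatorname{diag}(s)-ss^{T}$ for a probability vector $s$, so $\phi_i$ is convex and we may take $L_\phi=1$. Choosing $u_i=\log(c/\varepsilon)\,y^{(i)}$ gives $\phi(u)=\log(1+(c-1)\varepsilon/c)\le\varepsilon$. By \eqref{eq:sandwich}, $0\le\phi(u-\nabla\phi(u))\le\phi(u)-\frac12\|\nabla\phi(u)\|^2$, and hence $B\le2\varepsilon$. Since $F_*\ge0$,
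\[
\frac1T\sum_{t=0}^{T-1}[F(w^{(t)})-F_*]\le2\varepsilon+\frac{e^\beta}{2\alpha}\Big(\frac{(\|z_0\|+\log(c/\varepsilon))^2}{\beta}+C_\theta^2\Big)\varepsilon .
\]
This is the rate of Theorem~\ref{thm:main} up to a squared logarithm.

\end{document}
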